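# Strong Unitary $T$-designs from Sums of $O(T)$ Random Pauli Strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Docter, Xu, Bouland and Hayden built unitary $T$-designs by exponentiating sums of $O(T^2)$ random matrices, each made from a design of order $\log T$. We show that for $T\le 2^{cn^{1/4}}$, sums of $O(T)$ random Pauli strings suffice, which is optimal. Let $H_1,\dots,H_{17}$ be independent normalized sums of $m$ random Pauli strings on $n\ge C\log^4m$ qubits, and let $\theta\approx1.916$ be the first positive zero of $J_1(2\theta)$. We prove that $T$ adaptive queries distinguish $e^{i\theta H_{17}}\cdots e^{i\theta H_1}$ from a Haar unitary with advantage $O(T/m)$. Controlled, inverse, conjugate and transposed queries are allowed. Gaussian approximation of the factors cannot give this, since each factor is distinguishable from its Gaussian counterpart with $O(m^{1/3})$ queries. In the same range of $T$, we obtain ancilla-free strong $T$-designs of constant error from $O(nT)$ Clifford gates and an optimal number $O(T)$ of single-qubit rotations. The proof treats the terms of a sum as the cells of a hash table, and decodes the query history from their purification.

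## 1. Introduction

An approximate unitary $T$-design is a random unitary that passes for Haar random in experiments that use it $T$ times. The design is *strong* if the experiments may be adaptive and may also use the inverse, the conjugate and the transpose. Circuit constructions are now well understood. They can have size essentially linear in $T$ [3–5] and low depth [6], and they can be strong [7, 8]. See [9, 10] for recent gate counts.

Chen, Docter, Xu, Bouland and Hayden [1] proposed to accumulate randomness by adding terms to a Hamiltonian. They evolve for constant time under each of two independent sums. Each sum approximates the Gaussian Unitary Ensemble (GUE), and two GUE evolutions of a suitable duration approximate the Haar measure. The first approximation is expensive. It uses $O(T^2)$ summands, and each summand contains a unitary design of order $O(\log T)$.

This leaves open how much randomness addition generates by itself. The simplest test case is the sparse Pauli model [11, 12],
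$$H=\frac1{\sqrt m}\sum_{j=1}^mP_j ,\tag{1.1}$$
where the $P_j$ are independent uniformly random signed Pauli strings. A string costs $2n+1$ random bits, and a $T$-design needs $\Omega(nT)$ bits [2]. So a constant number of such evolutions can at best be a design of order $O(m)$. We prove that this order is attained.

### 1.1 Our Results

**Theorem 1.1 (Designs from Pauli sums).** *Fix $\theta>0$ with $J_1(2\theta)=0$, where $J_1$ is the Bessel function, and fix an integer $d\ge2$. There is a constant $C$ such that the following holds for $1\le T\le m/C$ and $n\ge C\log^4m$. If $H_1,\dots,H_{5d+7}$ are independent copies of (1.1), then*
$$W=e^{i\theta H_{5d+7}}\cdots e^{i\theta H_1}$$
*is a strong $T$-design with error at most $CTm^{-d/2}$.*

Thus 17 factors give error $O(T/m)$, and 27 factors give error $O(1/T)$ with $m=O(T)$. No smaller design is used as a subroutine. Compared with [1], we need more factors, and we cover $T\le2^{cn^{1/4}}$ rather than $T\le2^{O(n/\log n)}$. Our range includes every polynomial and quasipolynomial $T$.

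Other Hamiltonian constructions use different resources, such as specially built interactions of polylogarithmic range [13] or long random evolution times [14, 15].

The proof allows time-dependent couplings, so it also covers circuits.

**Theorem 1.2 (Designs from few non-Clifford gates).** *For fixed $\epsilon>0$ and $\kappa\ge0$ there is a constant $C$ such that, whenever $n\ge C\log^4(2T)$, there is a strong $T$-design with error $\epsilon T^{-\kappa}$ and the following costs. Its circuits use no ancillas, at most $CT$ single-qubit rotations and at most $CnT$ Clifford gates. They are sampled from at most $CnT$ random bits.*

Haferkamp et al. [16] first obtained designs with an $n$-independent number of non-Clifford gates, namely $\tilde O(T^4)$. Bittel and Leone [17] reduced this to $\tilde O(T^2)$ for adaptive forward queries, and proved a linear lower bound for $T=O(n)$. Their dilution theorem and the recent construction in [18] together give linear cost for $T$ up to a constant fraction of $n$, with a discrete gate set.

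For $T\gg n$, the best earlier ancilla-free bounds that we know are of order $nT$, up to logarithmic factors. Theorem 1.2 removes the factor $n$ in this regime, and it covers inverse queries. Its circuits are products of random Pauli rotations, a family first analyzed by Haah, Liu and Tan [19] with $O(nT^2)$ rotations. Seed length $O(nT)$ was first achieved in [20].

Both linear bounds are optimal. Moreover, the two factors used in [1] do not suffice here.

**Proposition 1.3 (Lower bounds).**

(a) *Let $T\le2^n$. A $T$-design with error $1/2$ that is a fixed function of $M$ signed Pauli strings has $M\ge(nT-2)/(2n+1)$.*

(b) *Let $T\le2^n/C$, for a suitable absolute constant $C$. A strong $T$-design with error $1/2$, made of ancilla-free Clifford circuits with at most $g$ additional single-qubit gates, has $g\ge(T-7)/18$.*

(c) *Let $\theta$ be as in Theorem 1.1, let $m$ be large, and let $2^n\ge m^4$. For $k\in\{1,2\}$, a product of $k$ factors is distinguished from Haar with constant advantage by $O(m^{k/3})$ forward and inverse queries. For $k=1$ the same holds with Haar replaced by $e^{i\theta G}$, where $G$ is GUE.*

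### 1.2 Overview of the Construction

We call an evolution under $m$ random Pauli strings, with couplings of size $O(m^{-1/2})$, a *layer*. The only further property we need is that a layer has small expected trace. The choice of a Bessel zero for this purpose is taken from [1].

For the analysis we group the layers as
$$W=L\,B\,R .$$
The middle part $B$ has $3d+3$ layers. We show that it behaves like a Haar unitary as long as the basis strings entering and leaving it satisfy no short linear relation. The outer parts $L$ and $R$ have $d+2$ layers each, and they remove such relations.

## 2. Proof Sketch

### 2.1 The Birthday Barrier

Measure the Choi state of $e^{i\theta H}$ in the Bell basis. With constant probability the outcome is one of the $m$ terms of $H$, so outcomes repeat after $O(\sqrt m)$ samples. When $T$ is proportional to $m$, a constant fraction of the queries reuse a term. We therefore cannot treat reuse as an error.

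### 2.2 A Sum as a Hash Table

We expand $B$ into words in its Pauli strings, as [4] does for sums of permutations. Each query then selects, in superposition, a small set $S$ of strings and applies their product.

The classical analogue is a hash function that returns the XOR of a few random cells of a table. Its outputs stay independent for a number of inputs linear in the size of the table [21, 22], because the selected sets form a sparse hypergraph.

In our setting, different families of sets could also interfere. To rule this out we purify the randomness, following Zhandry [23]. We keep the $X$-part of each string in the standard basis and Fourier transform the $Z$-part. The register of a string then holds the XOR of all basis states on which it has acted.

The central step shows that these XORs determine the whole record of queries whenever the hypergraph is sparse. This remains true after one more query with an *arbitrary* short word. It lets us embed a version of the path-recording oracle [7, 8] in the purification, with a small error per query.

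### 2.3 Removing Linear Relations

Decoding can fail if the queried strings satisfy short linear relations. There are about $T^r$ candidate relations of length $r$, so each must have probability well below $m^{-r}$. We show that every outer layer gains a factor of roughly $m^{-r/2}$.

## 3. Preliminaries

### 3.1 Notation

Let $N=2^n$, and label basis states by strings in $\mathbb F_2^n$. A list of strings is *$r$-independent* if no nonempty sublist with at most $r$ entries sums to zero. We write $A^+=A$, and $A^-=\bar A$ for the entrywise conjugate.

A random signed Pauli string is $P=\zeta X^aZ^b$, where $a,b$ are uniform and $\zeta$ is a uniformly chosen square root of $(-1)^{a\cdot b}$. Thus
$$P|x\rangle=\zeta(-1)^{b\cdot x}|x+a\rangle .\tag{3.1}$$

The indices of the strings $P_i$ are called *letters*. Sets of letters are identified with vectors over $\mathbb F_2$. We put $a(S)=\sum_{i\in S}a_i$, and $P_S$ is the product of the $P_i$ with $i\in S$, smaller letters acting first.

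We have $P_iP_j=(-1)^{\omega_{ij}}P_jP_i$, where $\omega_{ij}=a_i\cdot b_j+a_j\cdot b_i$. For a simple graph $\Omega$ on the letters, put $\langle\Omega,\omega\rangle=\sum_{ij\in\Omega}\omega_{ij}$. We sometimes treat $\omega$ as a free variable, and call it *uniform* if its entries are independent fair bits.

### 3.2 Definitions

There are four *query types* $q$, for which $W^q$ equals $W$, $W^\dagger$, $\bar W$ and $W^{\mathsf T}$. The type $q^*$ is defined by $W^{q^*}=(W^q)^{-1}$.

**Definition 3.1 (Strong design).** A query applies either the identity or one of the $W^q$, as selected by a control register. A random unitary $W$ is a *strong $T$-design with error $\epsilon$* if every $T$-query algorithm, with arbitrary workspace, accepts $W$ and a Haar unitary with probabilities that differ by at most $\epsilon$.

This implies the diamond-norm definition used in [1].

**Definition 3.2 (Layer).** Let $h_1,\dots,h_m:[0,1]\to\mathbb R$ be deterministic functions with $\int|h_j|\le\theta/\sqrt m$. An *$(m,\theta)$-layer* is the time-ordered exponential
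$$A=\mathcal T\exp\Big(i\int_0^1\sum_jh_j(s)P_j\,ds\Big),$$
where the $P_j$ are independent random signed Pauli strings. It is *centered* if $|\mathbb E\operatorname{tr}A|/N\le\theta/\sqrt m$.

The inverse of a centered layer is again a centered layer.

## 4. Technical Overview

Theorems 1.1 and 1.2 are instances of one statement.

**Theorem 4.1 (Centered layers multiply to a design).** *For every $\theta\ge1$ and integer $d\ge2$ there is a constant $C$ with the following property. If $1\le T\le m/C$ and $n\ge C\log^4m$, then every product of $5d+7$ independent centered $(m,\theta)$-layers is a strong $T$-design with error at most $CTm^{-d/2}$.*

We assume these hypotheses through Section 9. Implicit constants depend only on $\theta$ and $d$, and $C$ is chosen last. In particular $m$ is large. Put
$$\gamma=\frac\theta{\sqrt m},\qquad\delta=m^{-d/2},\qquad K=\lceil(d+1)\ln m\rceil,\qquad\rho=12K^2 .$$
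The condition on $n$ makes every quantity of the form $e^{O(\rho^2)}/N$ smaller than $\delta^2$.

**Databases.** A *mode* is a triple $u=(\sigma_u,y_u,x_u)$ of a sign and two strings. It stands for the function $\sqrt N\,W^{\sigma_u}_{y_ux_u}$. A *database* $D$ is a multiset of modes. Databases form the standard basis of a bosonic Fock space $\mathcal F$, with creation operators $\alpha^\dagger_{\sigma yx}$. Let $\mathcal F_t$ be the span of the databases of size at most $t$.

Let $\mathcal H$ be the space of the algorithm, including its query register. On $\mathcal H\otimes\mathcal F$ define
$$\mathcal C_W=\frac1{\sqrt N}\sum_{x,y}|y\rangle\langle x|\,\alpha^\dagger_{+yx},\qquad\mathcal C_{W^\dagger}=\frac1{\sqrt N}\sum_{x,y}|x\rangle\langle y|\,\alpha^\dagger_{-yx}.$$
Reversing the signs gives $\mathcal C_{\bar W}$ and $\mathcal C_{W^{\mathsf T}}$, respectively.

Each particle has an $x$-register and a $y$-register. A vector is *traceless* if it is annihilated by the EPR projector on any two $x$-registers of opposite sign, and likewise for $y$-registers. Let $\Theta$ project onto the traceless vectors.

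The first lemma defines an ideal query. It is a bosonic form of the oracle of Ma and Huang [7] and of its extension in [8].

**Lemma 4.2 (Ideal oracle).** *Let $\varphi\in\mathcal H\otimes\mathcal F_{T-1}$ be a traceless unit vector. Put*
$$\varphi_2=\mathcal C_{q^*}^\dagger\varphi,\qquad\varphi_1=\varphi-\mathcal C_{q^*}\varphi_2,\qquad V_q\varphi=\Theta(\mathcal C_q\varphi_1+\varphi_2).$$
*Then $\varphi_2$ is traceless, and both $\mathcal C_q\varphi_1$ and $\mathcal C_{q^*}\varphi_2$ are within $O(T/N)$ of traceless vectors. Moreover $\|V_q\varphi\|\le1+O(T/N)$.*

Call a database *generic* if the list of all its strings $x_u,y_u$ is $2\rho$-independent. Let $\Pi$ project onto the generic databases.

For unitaries $L,R$, let $\Gamma(L,R)$ act on the registers $(y,x)$ of each $+$ particle by $L^{\mathsf T}\otimes R$, and on those of each $-$ particle by $L^\dagger\otimes\bar R$. This operator fixes the vacuum and commutes with $\Theta$. It satisfies
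$$\Gamma\,\mathcal C_W\,\Gamma^\dagger=L\,\mathcal C_W\,R ,\tag{4.1}$$
and in general $\mathcal C_q$ transforms as $W^q$ does under $W\mapsto LWR$.

**Lemma 4.3 (Outer layers).** *Let $L$ and $R$ be independent products of $d+2$ independent centered layers. For every traceless $\varphi\in\mathcal H\otimes\mathcal F_T$,*
$$\mathbb E\,\|(1-\Pi)\Gamma(L,R)\varphi\|^2=O(\delta^2)\|\varphi\|^2 .$$

Let $\mathcal L_B$ be the $L^2$ space of functions of the Pauli strings of $B$. Each $B^q$ acts unitarily on $\mathcal H\otimes\mathcal L_B$.

**Lemma 4.4 (Middle layers).** *Let $B$ be a product of $3d+3$ independent centered layers. There is a linear map $\mathcal J:\mathcal F_T\to\mathcal L_B$ with two properties.*

(i) *The vectors $\mathcal J|D\rangle$ are orthogonal and have norm at most $1$. Their squared norm is $1-O(\delta^2)$ for generic $D$, and $\mathcal J|\emptyset\rangle$ is within $O(\delta)$ of the constant function $1$.*

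(ii) *For every $q$ and every $\varphi\in\mathcal H\otimes\mathcal F_{T-1}$,*
$$\|B^q\mathcal J\varphi-\mathcal J\mathcal C_q\varphi\|=O(\delta)\|\varphi\|+O\big(\|(1-\Pi)\mathcal C_q\varphi\|\big).$$

### 4.1 Structure of the Paper

Section 5 collects estimates on the expansion into words. Sections 6, 7 and 8 prove the three lemmas, and Section 9 combines them. Section 10 deduces Theorems 1.1 and 1.2. Section 11 proves the lower bounds.

## 5. Expanding a Layer into Words

Let $U$ be a product of layers with $M$ letters in total, numbered in the order in which the layers act. Its Dyson series has the form $U=\sum_w\beta_wP_w$, where $w$ runs over words and the $\beta_w$ are deterministic. Taking absolute values inside the time integrals gives
$$\sum_{w:\ \text{each }j\text{ occurs }n_j\text{ times}}|\beta_w|\le\prod_j\frac{\gamma^{n_j}}{n_j!}.\tag{5.1}$$
For an $r$-fold tensor product of copies of $U$ and $\bar U$, the same bound holds with $r\gamma$ in place of $\gamma$.

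Sorting a word gives $P_w=(-1)^{\langle\Omega(w),\omega\rangle}P_{S(w)}$. Here $S(w)$ is the set of letters that occur an odd number of times. The graph $\Omega(w)$ involves only letters of $w$, and it has no edges between different layers. Hence
$$U=\sum_Sc_S(\omega)P_S,\qquad c_S(\omega)=\sum_{w:\,S(w)=S}\beta_w(-1)^{\langle\Omega(w),\omega\rangle}.$$
The coefficients $c_S$ factor over the layers.

**Lemma 5.1.**

(a) *For $\mu\ge0$,*
$$\sum_{w:\,S(w)=S}\mu^{|w|}|\beta_w|\le\sinh(\mu\gamma)^{|S|}\cosh(\mu\gamma)^{M-|S|}.$$
*The squares of these bounds sum to $\cosh(2\mu\gamma)^M$. If the sum is restricted to words containing a given letter $i\notin S$, one factor $\cosh(\mu\gamma)$ may be replaced by $\cosh(\mu\gamma)-1$.*

(b) *For every $\omega$, we have $\sum_S|c_S(\omega)|^2=1$.*

(c) *For one centered layer and $k\ge1$, we have $(\mathbb E|c_\emptyset|^k)^{1/k}=O(\sqrt{k/m})$. This holds both for the actual $\omega$ and for uniform $\omega$.*

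*Proof.* Part (a) follows by summing (5.1).

For (b), the operators $p_i=X_i\prod_{j<i}Z_j^{\omega_{ij}}$ on $M$ qubits are Hermitian involutions with commutation matrix $\omega$. They satisfy $p_S|0\rangle=\pm|S\rangle$. Substituting them for the $P_i$ gives a unitary, which sends $|0\rangle$ to $\sum_S\pm c_S(\omega)|S\rangle$.

For (c), averaging over the signs of the strings gives $\mathbb E\operatorname{tr}A/N=\mathbb Ec_\emptyset$. If $\Omega\ne0$, averaging over one string that is incident to an edge shows that $|\mathbb E(-1)^{\langle\Omega,\omega\rangle}|\le N^{-2}$. So the mean of $c_\emptyset$ changes by $O(N^{-2})$ when $\omega$ is made uniform. By (a), changing one row and column of $\omega$ changes $c_\emptyset$ by $O(1/m)$. Now expose the letters one at a time and apply McDiarmid's inequality. ∎

## 6. The Ideal Oracle (Proof of Lemma 4.2)

The four query types are permuted by reversing signs and by exchanging $x$ with $y$. So we may take $W^q=W$.

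The commutation relations show that $\mathcal C_q^\dagger\mathcal C_q-1$ is $1/N$ times a sum of swaps, one for each $+$ particle. Hence
$$\|\mathcal C_q^\dagger\mathcal C_q-1\|\le T/N\quad\text{on }\mathcal H\otimes\mathcal F_T.\tag{6.1}$$

Define the contractions
$$\Delta_{yy'}=N^{-1/2}\sum_x\alpha_{+yx}\alpha_{-y'x},\qquad\Delta'_{xx'}=N^{-1/2}\sum_y\alpha_{+yx}\alpha_{-yx'} .$$
Then $\mathcal E=\sum\Delta^\dagger\Delta+\sum\Delta'^\dagger\Delta'$ is the sum of the EPR projectors in the definition of tracelessness. Write $[\psi]=\langle\psi,\mathcal E\psi\rangle^{1/2}$.

Two of these projectors $E,E'$ either commute or share one register. In the second case $\|EE'\|=1/N$, so $EE'+E'E\ge-(E+E')/N$ by the two-projection inequality of [24]. Each projector shares a register with fewer than $T$ others. Thus $\mathcal E^2\ge(1-T/N)\mathcal E$, and
$$\|(1-\Theta)\psi\|\le2[\psi].\tag{6.2}$$

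Direct computation gives
$$[\Delta_{yy'},\mathcal C_W]=\frac1N\sum_x|y\rangle\langle x|\,\alpha_{-y'x},\qquad[\Delta'_{xx'},\mathcal C_W]=\frac1N\sum_y|y\rangle\langle x|\,\alpha_{-yx'} .$$
Apply these to $\psi$ and sum the squared norms over the free indices. The first sum equals $\|\mathcal C_{q^*}^\dagger\psi\|^2$, and the second is at most $TN^{-2}\|\psi\|^2$. Therefore
$$[\mathcal C_q\psi]\le2[\psi]+\|\mathcal C_{q^*}^\dagger\psi\|+\sqrt T\,\|\psi\|/N .\tag{6.3}$$

Annihilation operators commute with the contractions, so $\varphi_2$ is traceless. Also
$$\mathcal C_q^\dagger\varphi_2=N^{-1/2}\sum_{x,x'}|x\rangle\langle x'|\,\Delta'_{xx'}\varphi=0 .$$
Applying (6.3) to $q^*$ gives $[\varphi_1]=[\mathcal C_{q^*}\varphi_2]=O(T/N)$. By (6.1), $\|\mathcal C_{q^*}^\dagger\varphi_1\|=O(T/N)$. So (6.3) gives $[\mathcal C_q\varphi_1]=O(T/N)$, and (6.2) proves the claims about tracelessness.

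Finally, $\mathcal C_q\varphi_1$ is orthogonal to $\varphi_2$, and $\|\varphi_1\|^2+\|\varphi_2\|^2=1+O(T/N)$ by (6.1). This gives the norm bound. ∎

## 7. Removing Linear Relations (Proof of Lemma 4.3)

Replace each $P_j$ by $\varepsilon_jP_j$, with fresh uniform signs $\varepsilon_j$. This changes neither the distribution of the strings nor $\omega$.

### 7.1 One Layer

Put $\lambda(0)=1$ and $\lambda(1)=C_0/m$. For $r\ge2$ put $\lambda(r)=(C_0r^2/\sqrt m)^r$. Here $C_0$ is a sufficiently large constant.

**Lemma 7.1.** *Let $A$ be a centered layer, let $r\le2\rho$, and put $\Phi=\mathbb E_\varepsilon\bigotimes_{u=1}^rA^{\sigma_u}$. Let $\psi$ be a fixed unit vector, possibly with additional registers. Suppose that it is annihilated by the EPR projector on any two of the $r$ registers that have opposite signs. Then $\mathbb E\|\Phi\psi\|^2\le\lambda(r)$.*

*Proof.* For $r=1$ we have $\Phi=c_\emptyset^{\sigma_1}$, and Lemma 5.1(c) applies. In general,
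$$\Phi=\sum_{S_1+\dots+S_r=0}\ \bigotimes_u\big(c_{S_u}(\omega)P_{S_u}\big)^{\sigma_u}.$$
Expand $\|\Phi\psi\|^2$ as a sum over pairs of tuples $(S_u)$ and $(S'_u)$. Every letter occurs an even number of times in each tuple.

*Terms in which some letter occurs exactly twice.* Say that $i$ lies in $S_u$ and $S_v$ and in no other set. The case of $S'$ is the complex conjugate. Expand the coefficients into words. By (5.1), the total absolute weight of all the resulting terms is at most $\cosh(r\gamma)^{2m}=e^{O(r^2)}$.

In one such term, move $P_i$ to the right in both registers. The signs that depend on $P_i$ amount to conjugating one copy of $P_i$ by $P_F$, for a fixed set $F$ not containing $i$. After averaging over $P_i$, the term is bounded by its weight times $\mathbb E\|YP_F^{\sigma_u}\psi\|$. Here $P_F^{\sigma_u}$ acts on register $u$, and $Y=\mathbb E\,P^{\sigma_u}\otimes P^{\sigma_v}$.

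If $\sigma_u=\sigma_v$, then $Y$ is the swap divided by $N$. Otherwise $Y$ is the EPR projector. In that case $YP_F^{\sigma_u}\psi=0$ if $F=\emptyset$. If $F\neq\emptyset$, then $P_F$ is uniform up to phase, so $\mathbb E\|YP_F^{\sigma_u}\psi\|^2=N^{-2}$. Altogether these terms contribute $e^{O(r^2)}/N\le m^{-r}$.

*The remaining terms.* Every letter now occurs either not at all or at least four times. Put $\eta=2r\theta m^{-1/4}\le1$. Suppose that $k$ of the $2r$ sets are empty and that the total size is $\ell$. Then $k+\ell\ge2r$. By Lemma 5.1(a) and (c), the term is at most
$$O(1)^{2r}\eta^k\gamma^\ell\le O(\eta)^{2r}(\gamma/\eta)^\ell .$$
Since $2r\gamma/\eta=m^{-1/4}$, the sum of $(\gamma/\eta)^\ell$ over these terms is at most
$$\Big(1+\sum_{j\ge4}\frac{m^{-j/4}}{j!}\Big)^m\le e .$$
This proves the lemma. ∎

### 7.2 All Short Relations

We may assume that $\|\varphi\|=1$ and that the number of particles of each sign is fixed. Choose $r_1$ of the $x$-registers and $r_2$ of the $y$-registers, with $1\le r=r_1+r_2\le2\rho$. Let $E_g$ project onto the event that their strings sum to $g$. We bound $\mathbb E\|E_0\Gamma\varphi\|^2$.

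Only the action of $\Gamma$ on the chosen registers matters. It consists of copies of $R$, of $L^\dagger$, and of their conjugates. Expand it in the signs as $\sum_Q\varepsilon_Q\Phi_Q$, where $\varepsilon_Q=\prod_{j\in Q}\varepsilon_j$. The operator $\Phi_Q$ shifts the sum of the strings by $a(Q)$. Hence
$$\mathbb E\|E_0\Gamma\varphi\|^2=\sum_Q\mathbb E\|\Phi_QE_{a(Q)}\varphi\|^2 .$$

For $Q\ne\emptyset$, the string $a(Q)$ is uniform, so $\mathbb E\|E_{a(Q)}\varphi\|^2=1/N$. Lemma 5.1(a), with $r\gamma$ in place of $\gamma$, gives deterministic bounds on the norms $\|\Phi_Q\|$ whose squares sum to $e^{O(r^2)}$. So these terms contribute $e^{O(r^2)}/N$.

The operator $\Phi_\emptyset$ is a product of independent operators of the kind in Lemma 7.1. Each preserves tracelessness on the chosen registers. Thus
$$\mathbb E\|\Phi_\emptyset\varphi\|^2\le\lambda(r_1)^{d+2}\lambda(r_2)^{d+2}.$$

There are at most $T^{r_1+r_2}$ choices of registers. Since $T\le m$,
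$$\sum_{r=1}^{2\rho}T^r\lambda(r)^{d+2}\le O(m^{-d-1})+\sum_{r=2}^{2\rho}\big((C_0r^2)^{d+2}m^{-d/2}\big)^r=O(m^{-d}).$$
The terms with $Q\ne\emptyset$ add up to $e^{O(\rho^2)}/N$. A union bound proves Lemma 4.3. ∎

## 8. Decoding the Queries (Proof of Lemma 4.4)

In this section $M=(3d+3)m$, and the $c_S$ are the coefficients of $B$.

### 8.1 Sparse Families

A family $\mathbf S=(S_u)_{u\in D}$ of sets of letters has a bipartite incidence graph on $D\sqcup[M]$. Call the family *sparse* if the following two conditions hold.

- **(S1)** Every $S_u$ meets at least $2d+3$ layers.
- **(S2)** Every component has at most $K$ vertices and at most $d$ independent cycles.

Subfamilies of sparse families are sparse.

**Lemma 8.1 (Rigidity).** *Let $\mathbf S$ be sparse, let $\emptyset\ne I\subseteq D$, and put $S_I=\sum_{u\in I}S_u$. Then $|S_I|\ge|I|$, and $S_I$ is not contained in one layer. In particular, the $S_u$ are linearly independent. Two sparse families with the same span consist of the same sets.*

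*Proof.* Suppose first that the incidence graph of $I$ and its letters is connected. By (S2), the degrees of the letters in this graph satisfy $\sum(\deg-1)\le|I|-1+d$. So at most $2(|I|-1+d)$ incidences involve a letter of degree at least two. Every other incidence contributes a letter to $S_I$. For each $u\in I$, condition (S1) now gives
$$|S_I|\ge|S_u|+(2d+1)(|I|-1)-2d .$$
This is at least $|I|$, and it exceeds $|S_u|$ when $|I|\ge2$.

Outside any one layer there are at least $(2d+2)|I|>2(|I|-1+d)$ incidences. So $S_I$ has a letter outside that layer. All three conclusions extend to general $I$, because different components use disjoint letters.

We have shown that a sum of two or more of the $S_u$ is strictly larger than each of its summands. So the $S_u$ are exactly the nonzero vectors of the span that are not sums of strictly smaller vectors of the span. ∎

### 8.2 Most of the Amplitude Is Sparse

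Define $\Psi_D$ by the Fourier expansion
$$\prod_{u\in D}c_{S_u}(\omega)^{\sigma_u}=\sum_\Omega\Psi_D(\mathbf S,\Omega)(-1)^{\langle\Omega,\omega\rangle}.$$
It depends only on the signs in $D$. It is a unit vector, by Lemma 5.1(b) and Parseval's identity.

Call $(\mathbf S,\Omega)$ *good* if $\mathbf S$ is sparse and $\Omega$ has maximum degree at most $K$ and no edges between layers. Let $\Psi_D^{\rm g}$ be the restriction of $\Psi_D$ to good pairs.

**Lemma 8.2.** *If $|D|\le T$, then $\|\Psi_D-\Psi_D^{\rm g}\|=O(\delta)$.*

*Proof.* Under $|\Psi_D|^2$, the family $\mathbf S$ has the following distribution. Draw a uniform $\omega$, and then draw the $S_u$ independently from $|c_S(\omega)|^2$.

*Condition (S1).* By Lemma 5.1(c), a given $S_u$ misses each layer independently with probability $O(1/m)$. So the probability that some $S_u$ misses $d+1$ layers is $O(Tm^{-d-1})=O(\delta^2)$.

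*Condition (S2).* Put $p=\sinh^2(\gamma)\cosh(2\gamma)^M=\Theta(1/m)$. Lemma 5.1(a) gives $\Pr[S_u\supseteq F\mid\omega]\le p^{|F|}$. So any $k$ specified edges are all present with probability at most $p^k$.

The complete bipartite graph on $t_1$ and $t_2$ vertices has $t_1^{t_2-1}t_2^{t_1-1}$ spanning trees. The expected number of subtrees with $t_1$ modes and $t_2$ letters is therefore at most
$$\frac1p\cdot\frac{(Tpt_2)^{t_1}}{t_1!}\cdot\frac{(Mpt_1)^{t_2}}{t_2!}\le\frac{e^{-2(t_1+t_2)}}p .$$
For the last inequality, use $x^k/k!\le\mu^{-k}e^{\mu x}$. Take $\mu=e^3$ in the last factor, and $\mu=\mu_0:=e^{2+e^3Mp}$ in the middle one. We have $\mu_0Tp\le1$ once $C$ is large.

It follows that a component with more than $K$ vertices exists with probability at most $Ke^{-2K}/p=O(\delta^2)$. A component with more than $d$ independent cycles contains a spanning tree and $d+1$ further edges. The probability of this is at most
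$$\sum_t\frac{te^{-2t}}p\,(t^2p)^{d+1}=O(p^d)=O(\delta^2).$$

*Degrees in $\Omega$.* Fix a letter $i$ and a complex number $\mu$ with $|\mu|=e$. In each factor of $\Psi_D$, multiply the weight of every word $w$ that contains $i$ by $\mu^{|w|}$.

For fixed $\omega$, the words without $i$ give a unit vector supported on sets that omit $i$. This is Lemma 5.1(b) with the coupling of $i$ set to zero. By Lemma 5.1(a), the other words add a vector of norm $O(1/m)$ on those sets, and a vector of norm $O(m^{-1/2})$ on the sets that contain $i$. So each factor has squared norm $1+O(1/m)$, and the product has norm $O(1)$.

Write the product as $\sum_k\mu^k\Psi_k$. Cauchy's estimate gives $\|\Psi_k\|=O(e^{-k})$. On the support of $\Psi_k$, the letter $i$ has degree at most $k$ in $\Omega$. So $i$ has degree above $K$ with probability $O(e^{-2K})$. A union bound over $i$ gives $O(\delta^2)$.

Edges between layers never occur, so the proof is complete. ∎

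### 8.3 Unique Decoding

Let $\chi(a,D)$ be the indicator of the following event: for every choice of one string $z_u\in\{x_u,y_u\}$ per mode, the list formed by $a_1,\dots,a_M$ and the $z_u$ is $\rho$-independent. This fails whenever $D$ has a repeated mode. Define $\chi(a,D,z)$ in the same way, with one more string $z$ in the list. Put
$$f(D,\mathbf S,\Omega)=(-1)^{\langle\Omega,\omega\rangle}\prod_{u\in D}\sqrt N\,\langle y_u|P_{S_u}|x_u\rangle^{\sigma_u}\ \in\mathcal L_B .$$
This function has modulus $N^{|D|/2}$ on the event
$$a(S_u)=x_u+y_u\quad\text{for all }u\in D,\tag{8.1}$$
and it vanishes elsewhere. For sparse $\mathbf S$, the event has probability $N^{-|D|}$. So $f$ is a unit vector.

Fix a query type $q$. A *configuration* is a tuple $(z,D,\mathbf S,S_0,\Omega)$ with the following properties:

- $z$ is a string, $D$ is a set of modes, and $\mathbf S$ is a sparse family indexed by $D$;
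- $S_0$ is any set of at most $K$ letters;
- $\Omega$ has maximum degree at most $2K$ and no edges between layers.

To a configuration we attach the vector
$$g=\chi(a,D,z)\,f(D,\mathbf S,\Omega)\,(P_{S_0})^q|z\rangle\ \in\mathbb C^N\otimes\mathcal L_B .$$
It has norm at most $1$. We do not require $\mathbf S$ to remain sparse when $S_0$ is added.

**Lemma 8.3 (Unique decoding).** *Conditionally on any value of $a=(a_i)$, distinct configurations give orthogonal vectors. The same holds for the functions $\chi(a,D)f(D,\mathbf S,\Omega)$.*

*Proof.* Given $a$, the functions $\prod_{i\in Q}\zeta_i\prod_i(-1)^{b_i\cdot s_i}$ are orthonormal as the set $Q$ and the strings $s_i$ vary. By (3.1), a nonzero $g$ is a multiple of one such function times a basis state $|z'\rangle$, where
$$z'=z+a(S_0),\qquad Q=S_0+\sum_uS_u,$$
$$s_i=\sum_{u:\,i\in S_u}x_u+\mathbf 1[i\in S_0]\,z'+a\big(\Omega_i+\Lambda_i+\tau_i\{i\}\big).\tag{8.2}$$
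The three sets in the last term arise as follows.

- $\Omega_i$ is the neighborhood of $i$ in $\Omega$.
- $\Lambda_i$ is the sum of the sets $\{j\in S_u:j<i\}$ over the $u$ with $i\in S_u$, plus a subset of $S_0$ determined by $S_0$, $q$ and $i$.
- The bit $\tau_i$ is defined by writing the total exponent of $\zeta_i$ as $\mathbf 1[i\in Q]+2\tau_i$ modulo $4$. It enters because $\zeta_i^2=(-1)^{a_i\cdot b_i}$.

Together these sets involve at most $4K$ letters.

Suppose that two configurations give nonzero vectors with the same data $(z',Q,s)$. Mark the second by tildes. We show that they coincide.

*Step 1: the spans agree.* Let $F$ be a set of letters in one component of $\mathbf S$, possibly an isolated letter, such that every $|F\cap S_u|$ is even. Sum (8.2) over $i\in F$ for both configurations, and substitute $z'=\tilde z+a(\tilde S_0)$.

No $x_u$ survives on the first side. We obtain a relation among the $a_i$, the string $\tilde z$, and those $\tilde x_u$ for which $|F\cap\tilde S_u|$ is odd. It has at most $8K^2+K+1+K^2\le\rho$ terms. Since $\chi(a,\tilde D,\tilde z)=1$, the relation is trivial. So $F$ is orthogonal to every $\tilde S_u$.

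Such sets $F$ span the orthogonal complement of $\mathbf S$. By symmetry, the two families have the same span.

*Step 2: the sets agree.* By Lemma 8.1 we may match the modes so that $S_u=\tilde S_u$. Then $Q$ gives $S_0=\tilde S_0$, and $z'$ gives $z=\tilde z$.

*Step 3: the modes agree.* Put $\xi_u=x_u+\tilde x_u$. Subtracting the two versions of (8.2) gives
$$\sum_{u:\,i\in S_u}\xi_u=a(\Xi_i),\qquad\Xi_i=\Omega_i+\tilde\Omega_i+(\tau_i+\tilde\tau_i)\{i\}.\tag{8.3}$$
The set $\Xi_i$ lies in the layer of $i$ and has at most $4K+1$ elements.

Fix a mode $u$ and a layer $l$. By Lemma 8.1, the sets $S_v$ stay linearly independent when layer $l$ is deleted. So there is a set $F$ of letters in the component of $u$, disjoint from layer $l$, such that $|F\cap S_v|$ is odd exactly for $v=u$. Summing (8.3) over $F$ gives $\xi_u=a(G_l)$, where $G_l$ avoids layer $l$ and $|G_l|\le5K^2$.

The $a_i$ are $\rho$-independent, so all the sets $G_l$ are equal. Their common value avoids every layer and is therefore empty. Thus $x_u=\tilde x_u$, and (8.1) gives $y_u=\tilde y_u$.

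Now (8.3) forces every $\Xi_i$ to be empty. Hence $\Omega=\tilde\Omega$ and $\tau=\tilde\tau$. But $\tau+\tilde\tau$ is the sum of the $S_u$ over the modes whose signs differ. By linear independence, there are no such modes.

The second assertion has the same proof with $z$ and $S_0$ omitted. ∎

Next we show that the indicators $\chi$ cost very little. Call $(D,z)$ *generic* if the strings of $D$ together with $z$ are $2\rho$-independent. Put
$$\nu=(M+2T+2)^{2\rho}/N\le\delta^2 .$$

**Lemma 8.4.** *Let $|D|\le T$, let $\mathbf S$ be sparse, and condition on (8.1). If $D$ is generic, then $\chi(a,D)=0$ with probability at most $\nu$. The same holds for $\chi(a,D,z)$ when $(D,z)$ is generic.*

*Proof.* Consider a nonempty candidate relation $a(F)+\sum_{u\in I}z_u=0$ with at most $\rho$ terms. If $F$ is outside the span of $\mathbf S$, the relation holds with probability $1/N$.

Otherwise $F=S_{I'}$, and $|I'|\le|F|$ by Lemma 8.1. The relation becomes
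$$\sum_{u\in I'}(x_u+y_u)+\sum_{u\in I}z_u=0 .$$
This is a nonempty relation with at most $2\rho$ terms, which genericity excludes. A union bound finishes the proof. Adding $z$ to the list changes nothing in the argument. ∎

### 8.4 The Embedding

Define
$$\mathcal J|D\rangle=\chi(a,D)\sum_{\mathbf S,\Omega}\Psi^{\rm g}_D(\mathbf S,\Omega)\,f(D,\mathbf S,\Omega).$$
Part (i) of Lemma 4.4 follows from Lemmas 8.2–8.4. We prove part (ii) in three steps.

*Step 1: reduction to generic inputs.* Write $\varphi=\sum_{z,D}|z\rangle\,\varphi(z,D)\,|D\rangle$, where $z$ is the content of the query register and $\varphi(z,D)$ is a workspace vector. Split $\varphi=\varphi'+\varphi''$, with $\varphi'$ supported on the generic pairs $(D,z)$ and $\varphi''$ on the rest. Then $\Pi\mathcal C_q\varphi''=0$. For a generic pair,
$$\mathcal C_q|z,D\rangle=N^{-1/2}\sum_{z'}|z',D+u_0\rangle,$$
where $u_0$ is a new mode with strings $z$ and $z'$.

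At most a fraction $\nu$ of the $z'$ make $D+u_0$ nongeneric. Each output basis vector comes from at most two generic pairs, since the strings of $D$ are distinct. Hence $\|(1-\Pi)\mathcal C_q\varphi'\|^2\le2\nu\|\varphi\|^2$. By (6.1),
$$\|\varphi''\|\le2\|(1-\Pi)\mathcal C_q\varphi\|+O(\delta)\|\varphi\|.$$
The contribution of $\varphi''$ is therefore within the claimed error. From now on, let $\varphi$ be a unit vector supported on generic pairs.

Let $\psi$ be the vector obtained from $\mathcal J\varphi$ by replacing $\chi(a,D)$ with $\chi(a,D,z)$. Lemmas 8.3 and 8.4 give $\|\psi-\mathcal J\varphi\|\le\sqrt\nu$.

*Step 2: truncation of the new word.* Let $Y=\sum_Sc'_S(\omega)P_S$ be a linear combination of layer-ordered words of length at most $K$. Then $Y^q\psi$ is a combination of configuration vectors. For each $(z,D)$, its coefficient array is the product of $\Psi_D^{\rm g}$ and $c'$, as functions of $\omega$. (We conjugate $c'$ when $q$ does.) By Lemma 8.3,
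$$\|Y^q\psi\|^2\le\max_\omega\sum_S|c'_S(\omega)|^2 .\tag{8.4}$$

Let $B_{\le K}$ be the part of $B$ made of words of length at most $K$. Iterating Duhamel's formula gives
$$B^q-B_{\le K}^q=\int U(s)\,iH(s)\,Y(s)^q\,ds .$$
Here $U(s)$ is unitary, $H(s)$ is the Hamiltonian generating $B^q$, and $Y(s)$ is the order-$K$ Dyson term of an initial or final segment of $B$.

We have $\int\|H(s)\|\,ds\le M\gamma=O(\sqrt m)$. Lemma 5.1(a) with $\mu=e$, together with (8.4), gives $\|Y(s)^q\psi\|=O(e^{-K})$. So replacing $B$ by $B_{\le K}$ costs $O(\sqrt m\,e^{-K})=O(\delta)$.

*Step 3: comparison of coefficients.* The product of $\Psi_D$ with the full coefficient array of $B^q$ is exactly $\Psi_{D+u_0}$. This multiplication is an isometry, by Lemma 5.1(b). Truncating $B$ changes the result by $O(e^{-K})$.

By Lemma 8.2, the coefficient array of $B^q_{\le K}\psi$ is thus within $O(\delta)$ of $\Psi^{\rm g}_{D+u_0}$, for each $(z,D)$. Both arrays are supported on configurations. So Lemma 8.3 shows that $B^q\mathcal J\varphi$ is within $O(\delta)$ of
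$$\sum_{z,D}\varphi(z,D)\sum_{\mathbf S,S_0,\Omega}\Psi^{\rm g}_{D+u_0}(\mathbf S,S_0,\Omega)\;g(z,D,\mathbf S,S_0,\Omega).\tag{8.5}$$

The vector $\mathcal J\mathcal C_q\varphi$ is the same sum with the extra factor $\chi(a,D+u_0)$, evaluated at $z'=z+a(S_0)$.

In every term of (8.5), the set $S_0$ is outside the span of $\mathbf S$. Given (8.1), the string $z'$ is then uniform, so $D+u_0$ is generic except with probability $\nu$. By Lemma 8.4, the extra factor equals $1$ except with probability $2\nu$. Since Lemma 8.3 holds conditionally on $a$, dropping the factor costs at most $\sqrt{2\nu}$. This proves Lemma 4.4. ∎

## 9. Proof of Theorem 4.1

Write $W=LBR$. Put $\mathcal K\varphi=\mathcal J\,\Gamma(L,R)\varphi$, regarded as a vector in the $L^2$ space of all the Pauli strings. The map $\mathcal K$ is a contraction and commutes with operations on $\mathcal H$. For traceless $\varphi$, Lemmas 4.3 and 4.4(i) give
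$$\|\mathcal K\varphi\|^2=(1-O(\delta^2))\|\varphi\|^2.\tag{9.1}$$

For every $\varphi\in\mathcal H\otimes\mathcal F_{T-1}$ we claim that
$$\|W^q\mathcal K\varphi-\mathcal K\mathcal C_q\varphi\|=O(\delta)\|\varphi\|+O\big(\|(1-\Theta)\mathcal C_q\varphi\|\big).\tag{9.2}$$
For a forward query, fix $L,R$ and apply Lemma 4.4(ii) to $R\Gamma\varphi$. By (4.1), $L\,\mathcal C_WR\,\Gamma\varphi=\Gamma\mathcal C_W\varphi$. So the error is $O(\delta)\|\varphi\|+O(\|(1-\Pi)\Gamma\mathcal C_W\varphi\|)$. Now take the mean square over $L,R$, and apply Lemma 4.3 to $\Theta\mathcal C_W\varphi$. The other query types are handled in the same way.

Let $\varphi$ be a traceless unit vector, and write $\varphi=\varphi_1+\mathcal C_{q^*}\varphi_2$ as in Lemma 4.2. Up to errors $O(\delta)$, that lemma and (9.2) give
$$W^q\mathcal K\varphi_1\approx\mathcal K\mathcal C_q\varphi_1,\qquad W^q\mathcal K\mathcal C_{q^*}\varphi_2\approx W^qW^{q^*}\mathcal K\varphi_2=\mathcal K\varphi_2 .$$
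Therefore
$$\|W^q\mathcal K\varphi-\mathcal KV_q\varphi\|=O(\delta).\tag{9.3}$$
The same holds for controlled queries, by decomposing $\varphi$ according to the control register.

Given a $T$-query algorithm $\mathcal A$, run it from the empty database with $V_q$ in place of $W^q$. The state stays traceless and has norm $O(1)$. Let $p(\mathcal A)$ be the squared norm of its accepting part at the end.

By Lemma 4.4(i) and (9.3), the purified state of the real run is within $O(T\delta)$ of the image of this state under $\mathcal K$. Applying (9.1) to the accepting part gives
$$\big|\Pr[\mathcal A\text{ accepts }W]-p(\mathcal A)\big|=O(T\delta).\tag{9.4}$$

For a fixed unitary $U$, let $\mathcal A_U$ be the algorithm that runs $\mathcal A$ on $UW$. By (4.1), the ideal runs of $\mathcal A_U$ and $\mathcal A$ differ only by the unitary $\Gamma(U,1)$ on the database. Hence $p(\mathcal A_U)=p(\mathcal A)$.

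Average (9.4) for $\mathcal A_U$ over Haar random $U$. Since $UW$ is Haar distributed, the Haar acceptance probability is also within $O(T\delta)$ of $p(\mathcal A)$. ∎

## 10. Implementation

It remains to check that two particular layers are centered.

By the proof of Lemma 5.1(c), $\mathbb E\operatorname{tr}A/N$ equals, up to $O(N^{-2})$, the sum of $\beta_w$ over the words with $S(w)=\emptyset$ and $\Omega(w)=0$. By (5.1), those in which some letter occurs at least four times have total weight $O(m\gamma^4)=O(1/m)$.

In each remaining word the letters occur in pairs, and $\Omega(w)$ is the crossing graph of the pairing. So only noncrossing pairings contribute, as in Speicher's central limit theorem [25].

### 10.1 Sums (Proof of Theorem 1.1)

For $A=e^{i\theta H}$, noncrossing pairings are counted by the Catalan numbers. We obtain
$$\frac{\mathbb E\operatorname{tr}A}N=\sum_{k\ge0}\frac{(-\theta^2)^k}{k!\,(k+1)!}\cdot\frac{m(m-1)\cdots(m-k+1)}{m^k}+O(1/m)=\frac{J_1(2\theta)}\theta+O(1/m).\tag{10.1}$$
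So $A$ is centered for large $m$, and Theorem 4.1 applies. ∎

### 10.2 Circuits (Proof of Theorem 1.2)

Apply the same sequence of rotations twice:
$$A=\big(e^{iP_m/\sqrt m}\cdots e^{iP_1/\sqrt m}\big)^2 .$$
This is an $(m,2)$-layer.

A letter that occurs twice in the same pass crosses nothing, and these possibilities have total weight $-1/m$. A letter that occurs once in each pass also has weight $-1/m$, and any two such letters cross. Hence
$$\frac{\mathbb E\operatorname{tr}A}N=\Big(1-\frac1m\Big)^m-\Big(1-\frac1m\Big)^{m-1}+O(1/m)=O(1/m).$$

Take an integer $d\ge2\kappa+4$, and let $m$ be a large constant multiple of $T$. Theorem 4.1 then gives error at most $\epsilon T^{-\kappa}$. Each of the $2(5d+7)m$ Pauli rotations uses one single-qubit rotation and $O(n)$ Clifford gates. Each string uses $2n+1$ random bits. ∎

## 11. Lower Bounds (Proof of Proposition 1.3)

Suppose an experiment always produces a state in a fixed subspace of dimension $r$ when it is run on the ensemble. Let $\varrho$ be its average state when it is run on a Haar unitary. The projection onto the subspace accepts $\varrho$ with probability at most $\sqrt{r\operatorname{tr}\varrho^2}$. So error $1/2$ requires
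$$r\operatorname{tr}\varrho^2\ge1/4 .\tag{11.1}$$

**(a)** This is the usual counting argument [2]. Prepare $T$ copies of the Choi state. Then $r\le2^{(2n+1)M}$. Also $\operatorname{tr}\varrho^2=T!/N^{2T}\le N^{-T}$, because $\mathbb E|\operatorname{tr}U|^{2T}=T!$ for Haar $U$ and $T\le N$ [26]. Now apply (11.1).

**(b)** Fix a nonidentity Pauli string $P$. Prepare $s=\lfloor T/2\rfloor$ copies of the Choi state of $W^\dagger PW$.

Up to phase, $W$ is a Clifford unitary times $k=3g$ Pauli rotations. Fix the axes of the rotations and the Clifford image of $P$. As the angles vary, the prepared state stays in a space of dimension $(2s+1)^k$. Hence $r\le N^{2k+2}(2s+1)^k\le N^{3k+2}$.

The function $U\mapsto\operatorname{tr}(PU^\dagger PU)/N$ has mean zero and is $2N^{-1/2}$-Lipschitz in the Hilbert–Schmidt norm. An $\ell$-Lipschitz function of a Haar unitary is subgaussian with variance proxy $O(\ell^2/N)$ [26]. So $\operatorname{tr}\varrho^2\le O(s/N^2)^s\le N^{-s}$. By (11.1), $s\le9g+3$, which gives the claim.

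**(c)** We use the collision algorithm of Brassard, Høyer and Tapp [27]. A Bell measurement of the Choi state samples a Pauli label from $\pi(P)=|\operatorname{tr}(PW)/N|^2$.

The matrix $\mathbb E[He^{i\theta H}]$ commutes with every Pauli string, so it is a scalar. The estimate (10.1) is locally uniform in complex $\theta$ and may be differentiated. So the scalar tends to $2iJ_2(2\theta)/\theta$. This is nonzero, because $J_1$ and $J_2$ have no common positive zero.

For $W=e^{i\theta H}e^{i\theta H'}$, it follows that the mean of $\operatorname{tr}(HWH')/N$ is bounded away from zero. The $m^2$ labels $P'_jP_i$ are distinct except with probability $O(m^4/N^2)$. By Cauchy–Schwarz, they carry constant $\pi$-mass with constant probability. For $k=1$, the same argument applies to $\operatorname{tr}(HW)/N$. In both cases, with constant probability, constant mass lies on labels of probability $\Omega(m^{-k})$.

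Draw $s=\lceil m^{k/3}\rceil$ samples, and accept if two coincide. Otherwise run amplitude amplification toward the sampled labels, and accept if it returns one. On the event above, with high probability, either two samples coincide or the sampled labels have mass $\Omega(s/m^k)$. So $O(\sqrt{m^k/s})=O(s)$ further queries give constant acceptance probability.

For Haar $W$, and for $W=e^{i\theta G}$, each $\operatorname{tr}(PW)/N$ is subgaussian at scale $1/N$ by concentration of measure. Its mean is $O(1/N)$; for the GUE case with $P=I$, this is proved in [1]. So $\mathbb E\sum_P\pi(P)^2=O(N^{-2})$, and the test accepts with probability $O(s^3/N^2)=o(1)$. ∎

## 12. Discussion

For $T\le2^{cn^{1/4}}$, a constant number of constant-time evolutions under sparse Pauli sums turn their random bits into design order at the optimal rate, up to a constant factor. The proof uses no information about the spectrum of a layer beyond its expected trace. The product remains close to Haar long after each factor has become distinguishable from its Gaussian counterpart.

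Three questions remain.

- **The number of factors.** For strong designs of order $\Omega(m)$ with small constant error, the minimum lies between 3 and 17. We expect that it is 3, and that two factors suffice for forward queries. We have proved neither statement.
- **The range of $T$.** The condition $n\ge C\log^4m$ comes from excluding all linear relations of length $O(\log^2m)$. Reaching $T=2^{\Omega(n)}$ would need a decoder that tolerates such relations.
- **Locality.** Our Pauli strings are nonlocal. It would be interesting to find the trade-off between their weight and the number of factors, for instance in the sparse SYK model.
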